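# From Oracle Masks to Real Shots: A Cube-Root Law for "Less is More" in Few-Shot Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few-shot classifiers can improve sharply when an oracle reweights or removes feature channels. We ask how many labeled examples it takes to obtain this gain without the oracle. For two Gaussian classes in $d$ channels, with arbitrary unknown means and an arbitrary unknown common covariance, we compete with the best masked $n$-shot nearest-centroid classifier. Up to logarithmic factors, $n^{2/3}d^{1/3}$ shots are necessary, and they are sufficient whenever $d^{1/7}\le n\le d$. They are sufficient for all $1\le n\le d$ if each shot comes with $d^{1/12}$ samples of within-class noise. Without such samples, the remaining range needs at most $(nd)^{3/8}$ shots. No sparsity or spectral condition is imposed. We also show that estimating a mask and then training a linear probe on fresh shots requires $n^{3/5}d^{2/5}$ shots, which is polynomially more. Our learner never estimates the mask. Its analysis rests on a dimension-free inequality for quartic Hermite polynomials.

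**Index Terms.** Few-Shot Learning, Feature Redundancy, Oracle Inequalities, High-Dimensional Classification.

## 1 Introduction

A pretrained network describes an image by thousands of channels, while a few-shot task supplies only a handful of labels. Much then depends on how the channels are weighted. Zhang et al. [1], extending [2], found that a few percent of the channels can outperform the full representation. They explained this "less is more" effect in a two-dimensional Gaussian model.

The largest gains in [1] use an oracle, which ranks channels by the true class statistics. Rankings estimated from the shots were much less useful, and a soft mask estimated from augmented images recovered part of the gain. This leaves a basic question:

> *How many shots does a learner without the oracle need to match the best $n$-shot classifier that has it?*

Correlation is what makes the question hard. The 2048 channels examined in [1] have effective rank about 86. The sharp theory of weak features, in contrast, assumes independent channels [3], [4] or a sparse precision matrix [5]. An oracle can avoid harmful correlations because it knows them. A learner with far fewer than $d$ examples cannot even estimate the covariance matrix.

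We make three contributions.

- **A cube-root law.** One learner matches the oracle on every Gaussian task (Theorem 3.1). Its cost is optimal up to logarithms for $n\ge d^{1/7}$, and for all $n$ given a few noise samples per shot (Theorem 3.2). In these cases, arbitrary unknown correlation does not raise the worst-case cost above that of independent channels.
- **A barrier for mask estimation.** Learning a mask and then fitting a probe on fresh shots is polynomially worse, even when the covariance is known (Theorem 5.1).
- **A mean-field inequality.** We compare a quartic Hermite polynomial with its leading term under any law of bounded relative entropy. The error involves only Frobenius and operator norms (Lemma 4.4).

| Setting | Sufficient shots | Necessary shots |
|---|---|---|
| $n\ge d^{1/7}$ | $n^{2/3}d^{1/3}$ | $n^{2/3}d^{1/3}$ |
| Any $n$, with $d^{1/12}$ noise samples per shot | $n^{2/3}d^{1/3}$ | $n^{2/3}d^{1/3}$ |
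| $n<d^{1/7}$, no noise samples | $(nd)^{3/8}$ | $n^{2/3}d^{1/3}$ |
| Mask, then probe | not studied | $n^{3/5}d^{2/5}$ |

The table omits logarithms and factors that depend on the accuracy. We do not close the gap in the third row, which is at most a factor $d^{1/24}$. Our learner takes exponential time, so the results concern sample size only.

## 2 Preliminaries

A **task** has a uniform label $y\in\{\pm1\}$ and features $x\sim\mathcal N(\nu+y\mu,\Sigma)$ in $\mathbb R^d$. The parameters $\nu$, $\mu$ and $\Sigma\succ0$ are arbitrary. Throughout, $d\ge2$, $1\le n\le d$ and $\ell=\log d$.

A **mask** is a nonzero vector $\omega\in[0,\infty)^d$. The masked nearest-centroid classifier (NCC) averages $n$ shots per class and assigns a query to the closer centroid $c$ in the distance $\sum_i\omega_i(x_i-c_i)^2$. Let $\mathrm{err}_n(\omega)$ be its error, averaged over shots and query, and put

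$$\mathrm{opt}_n=\inf_\omega\mathrm{err}_n(\omega).$$

The infimum is taken separately for each task. It covers the hard masks and the oracle channel weights of [1].

A **learner** receives $N$ shots per class and predicts the label of a fresh query. It may also receive $m\ge0$ independent **noise vectors** with law $\mathcal N(0,\Sigma)$. These idealize differences between augmented views, or residuals from base classes with the same covariance. They carry no information about $\mu$.

Write $U=\Sigma^{1/2}$, with columns $\phi_1,\dots,\phi_d$, and let $\circ$ be the entrywise product. Define

$$M_\omega=\sum_i\omega_i\phi_i\phi_i^\top,\qquad R=\Sigma\circ\Sigma,\qquad\text{so that}\quad\|M_\omega\|_F^2=\omega^\top R\omega.$$

The matrix $R$ is positive semidefinite and entrywise nonnegative. We write $R_A$ for a principal submatrix and $\|\cdot\|$ for the Euclidean or operator norm. The Gaussian tail function is $\bar\Phi$, and $C,c$ are absolute constants.

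## 3 The Price of the Oracle: A Cube-Root Law

### 3.1 A Motivating Calculation

This subsection is heuristic. Suppose that $\Sigma=I$ and that $k$ channels have mean $\pm\vartheta$. The oracle keeps these channels and succeeds when $nk\vartheta^4\gg1$.

If $\vartheta^2\le1/N$, a learner cannot identify them. It can still multiply three independent estimates of $\mu$ entrywise and use the product as a linear rule. This rule has signal $\sum_i\mu_i^4\approx1/n$ and noise variance about $d/N^3$. It therefore works at $N\approx n^{2/3}d^{1/3}$.

Correlation breaks this argument twice. The variance now contains $\sum_{ij}\Sigma_{ij}^4/N^3$, which can be $d$ times larger. Also, the noiseless rule $\mu\circ\mu\circ\mu$ can be poor, since it favors channels that the oracle would discard.

### 3.2 Matching the Oracle on Every Task

**Theorem 3.1 (Upper bound).** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. If*

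$$N\ge C_\varepsilon\,n^{2/3}d^{1/3}\log^3d\qquad\text{and}\qquad N(N+m)\ge C_\varepsilon\,(nd)^{3/4}\log^4d,$$

*then one learner, using $N$ shots per class and $m$ noise vectors, has error at most $\mathrm{opt}_n+\varepsilon$ on every task.*

The first condition implies the second, up to constants, when $n\ge d^{1/7}$ or $m\ge d^{1/12}N$. With $m=0$ and any $n$, it suffices to take $N$ of order $(n^{2/3}d^{1/3}+(nd)^{3/8})\log^3d$. Section 4 describes the learner, and Appendices A–E give the proof.

**Theorem 3.2 (Lower bound).** *For every $\varepsilon\in(0,1/4)$ there is $c_\varepsilon>0$ with the following property. If $1\le N\le c_\varepsilon n^{2/3}d^{1/3}$, every learner has error at least $1/2-\varepsilon$ on some task with $\mathrm{opt}_n\le\varepsilon$. This holds even if the learner knows that $\nu=0$ and $\Sigma=I$.*

The proof, in Appendix F, is the second-moment argument of Ingster, Pouet and Tsybakov [3] with the least favorable parameters for our question.

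Theorem 3.2 shows that a large oracle gain need not be attainable at the same number of shots. Theorem 3.1 limits how large that discrepancy can be. Together they also locate the role of noise-only augmentation: a little of it secures the cube-root rate, and no amount improves that rate.

## 4 Inside the Learner: Testing Instead of Selecting

The learner tests whether signed sums of unlabeled examples look like pure noise. We show that a sum that passes cannot correlate strongly with the oracle's score. This confines the score to a class small enough to learn.

### 4.1 What the Oracle Can Express

With the convention $0/0=0$, define

$$\mathcal F(B)=\Big\{\beta\in\mathbb R^d:\ \text{some }\omega\ge0\text{ has }\omega^\top R\omega\le B\text{ and }\sum_i\beta_i^2/\omega_i\le1\Big\}.$$

If $\beta\in\mathcal F(B)$, then $t\beta\in\mathcal F(t^4B)$. Call $\beta$ *normalized* if $\mathbb E(\beta^\top(x-\nu))^2=1$.

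**Lemma 4.1 (Oracle reduction).** *For $0<\varepsilon\le1/10$, some normalized $\beta^*\in\mathcal F(50\varepsilon^{-22}n)$ gives a rule $\operatorname{sign}\beta^{*\top}(x-\nu)$ with error at most $\mathrm{opt}_n+C\varepsilon$.*

The proof is in Appendix A. The lemma replaces the random $n$-shot classifier by one fixed linear score.

### 4.2 What Few Samples Reveal About Correlation

Rescaling channels does not change $\mathrm{opt}_n$. After estimating the variances from a separate batch, we may therefore assume $\Sigma_{ii}\in[1/2,2]$. In this section $d$ is large, $o(1)$ refers to $d\to\infty$, and $d^{1/3}\le N\le m\le d^2$. Put $\eta=C_1\ell^8/m^2$ for a large absolute constant $C_1$.

**Lemma 4.2 (Correlation summary).** *From $2m$ noise vectors one can compute a positive semidefinite, entrywise nonnegative matrix $\widetilde R$ with $\operatorname{tr}\widetilde R\le4d$ such that, with probability $1-o(1)$, for all $\omega\ge0$ and all $i,j$,*

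$$\omega^\top\widetilde R\omega\le2\,\omega^\top R\omega+\eta\|\omega\|_1^2,\qquad\omega^\top R\omega\le2\,\omega^\top\widetilde R\omega+\eta\|\omega\|_1^2,\tag{1}$$

$$(R_{ij}-\widetilde R_{ij})^2\le C(\ell/m)(R_{ij}+\widetilde R_{ij}).\tag{2}$$

On nonnegative vectors, the additive error is thus of order $1/m^2$, up to logarithms. This is enough to filter out the most correlated channels.

**Lemma 4.3 (Filter).** *Assume (1). For any $D\ge2\eta d$ one can compute from $\widetilde R$ a set $A$ of channels with $\|\widetilde R_A\|\le D$ and $\|R_A\|\le3D$, such that*

$$\|\omega\|_1^2\le4(d/D)\,\omega^\top R\omega\qquad\text{for every }\omega\ge0\text{ supported outside }A.\tag{3}$$

Both proofs are in Appendix B. By (3), a good mask puts little total weight on the rejected channels.

### 4.3 A Mean-Field Inequality for Quartic Statistics

Let $\gamma$ be the standard Gaussian density. Define the Hermite tensors by $H_k\gamma=(-\nabla)^k\gamma$, so that $H_2(z)=zz^\top-I$. For a symmetric 4-tensor $S$, we write $S(z)$, $S(J)$ and $S(J,J')$ for its contractions with a vector, a matrix and two matrices.

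**Lemma 4.4 (Mean-field inequality).** *Let $z$ be a bounded random vector whose law has relative entropy at most $L$ with respect to $\mathcal N(b,I)$, for some $b$. There are $a\in[e^{-2},e^{-1}]$ and a random vector $u$ with $\mathbb Eu=a\,\mathbb Ez$ such that the following hold.*

*(i) For every symmetric matrix $M$,*

$$\mathbb E\,u^\top Mu\le a^2\,\mathbb E\langle M,H_2(z)\rangle+\sqrt L\,\|M\|_F.$$

*(ii) Let $S$ be a symmetric 4-tensor and $\kappa\ge0$, with $S(J,J)\le\kappa\|J\|_F^2$ for all symmetric $J$. Then*

$$\mathbb E\,S(u,u,u,u)\le a^4\,\mathbb E\langle S,H_4(z)\rangle+C\sqrt L\,\Delta+\tfrac32\kappa L,$$

*where $\Delta^2=\mathbb E\|S(H_2(z))\|_F^2+\mathbb E\|S(z)\|_F^2+\|S\|_F^2$.*

The proof is in Appendix C. We apply the lemma to a Gaussian conditioned on an event of probability about $4^{-N}$. If the Hermite statistics are small on that event, then so are the corresponding quadratic and quartic forms of $u$.

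### 4.4 From a Test to a Classifier

**Proposition 4.5 (Noise test).** *Fix $\varepsilon\in(0,1)$. Let $B\ge1$ satisfy*

$$N^3\ge2C_1\ell^8B^2d,\qquad(Nm)^4\ge C_1^2\ell^{16}B^3d^3,\tag{4}$$

*and condition on the event of Lemma 4.2. From $\widetilde R$ and $O(N)$ fresh noise vectors one can build a test of vectors $h\in\mathbb R^d$ with two properties.*

*(a) An independent $h\sim\mathcal N(0,\Sigma)$ passes with probability at least $1-\varepsilon$.*

*(b) For every $\beta\in\mathcal F(B)$, and every independent Gaussian $h$ with covariance $\Sigma$ and any mean,*

$$\Pr\big[h\text{ passes and }\beta^\top h\ge C_*\sqrt N\big]\le2\cdot4^{-N}.$$

*The constant $C_*$ depends only on $\varepsilon$.*

The proof is in Appendix D. The exponential bound in (b) lets us test all signed sums of $N$ examples at once. By (a), many sums pass, so the scores that correlate weakly with all of them have small Rademacher complexity. By (b), the oracle's score is one of these. Appendix E completes the learner by minimizing a margin loss over this class.

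## 5 Is Estimating a Mask Enough?

The natural alternative is to imitate the oracle. A **mask-then-probe** learner uses $N$ shots per class, and any knowledge of $\Sigma$, to choose a mask $\hat\omega$. It then receives a fresh support set $x_1,\dots,x_{2N}$ with $N$ shots per class. It outputs an affine classifier whose direction lies in $\operatorname{span}\{\hat\omega\circ x_t\}$.

This covers NCC, ridge regression, $\ell_2$-regularized logistic regression and support vector machines on the masked features. We even let an oracle choose the coefficients and the intercept.

**Theorem 5.1 (Barrier for masks).** *For every $\varepsilon\in(0,1/4)$ there is $c_\varepsilon>0$ such that the following holds for all large $d$. If $N\le c_\varepsilon n^{3/5}d^{2/5}/\log d$, every mask-then-probe learner has error at least $1/2-\varepsilon$ on some task with $\mathrm{opt}_n\le\varepsilon$.*

The proof is in Appendix G. For $n\le d^{1-\delta}$ with fixed $\delta>0$, this exceeds the cost in Theorem 3.1 by a power of $d$, even when $m=0$.

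In the hard task, each useful channel shares its noise with many useless ones. Removing that noise requires subtracting channels from one another, which a mask cannot do. The theorem applies to the method of [1] when its two stages use separate shots. It does not cover reusing the same shots.

## 6 Discussion and Related Work

**Few-Shot Error Bounds.** The analyses in [6], [7] bound the NCC error of a fixed representation through its geometry. Zhang et al. [1] derive channel weights from an error bound for uncorrelated channels. We study the cost of competing with the best weights when the geometry is unknown.

**High-Dimensional Classification.** The closest results are the classification boundaries of [3], [4] for independent channels. Fan, Jin and Yao [5] extend these to sparse precision matrices. Other guarantees assume a bounded condition number [8] or a sparse discriminant direction [9]. Theorem 3.1 makes none of these assumptions and competes with the oracle on each task. For standardized channels, Hölder's inequality places $\mathcal F(B)$ in an $\ell_{4/3}$ ball of radius $O(B^{1/4})$. Norm-based generalization bounds [10] then give a sample size of order $\sqrt{nd}$. Our bound is polynomially smaller for $n\le d^{1-\delta}$.

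**Techniques.** Turning a test into a learner follows the idea of learning by refutation [11], [12]. The last step is a transductive Rademacher argument [13]. Lemma 4.2 uses the chaos bound of [14] and Maurey's sampling argument. It is related to restricted isometries of Khatri–Rao products with independent columns [15]. Lemma 4.4 is in the spirit of nonlinear large deviations [16], [17] and of variational bounds for Wick-ordered quartic potentials [18]. Unlike the bounds of [16], [17], it does not involve the complexity of the set of gradients.

## 7 Conclusion

An oracle mask with $n$ shots can be worth $n^{2/3}d^{1/3}$ ordinary shots. Up to logarithms it is worth no more, whatever the correlations, provided that $n\ge d^{1/7}$ or a few noise samples per shot are available. Estimating the mask and then fitting a probe on fresh shots cannot reach this rate. Three questions remain open: the exact exponent for $n<d^{1/7}$ without noise samples, the best rate in polynomial time, and the rate for non-Gaussian features.

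## Appendix A: Proof of Lemma 4.1

Put $\theta=U^{-1}\mu$ and $\varrho(F)=\langle F,\theta\rangle/\|F\|$. The rule with direction $\beta$ has error $\bar\Phi(\varrho(U\beta))$. The normalized elements of $\mathcal F(50\varepsilon^{-22}n)$ form a nonempty, compact, symmetric set. Let $\beta^*$ maximize $\varrho(U\beta)$ over this set, with value $\varrho^*\ge0$.

Fix a mask, scaled so that $M=M_\omega$ has $\|M\|_F^2=2n$. In whitened coordinates, the NCC direction is $F=M(\theta+g/\sqrt{2n})$ with $g$ standard Gaussian. The midpoint of the centroids is independent of $g$. Given $g$, the NCC error is therefore

$$\bar\Phi\Big(\varrho(F)\big/\sqrt{1+1/(2n)}\Big).$$

Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue above $\delta=\varepsilon^6$. Set

$$F_1=M(\theta+\Pi g/\sqrt{2n}),\quad F_2=F-F_1,\quad a=\theta^\top M\theta,\quad t=\langle F,\theta\rangle.$$

Outside an event of probability $C\varepsilon$, all five of the following hold:

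$$\|F\|\ge\varepsilon,\qquad|t|\ge\varepsilon a,\qquad\frac{g^\top\Pi Mg}{2n}\le\frac1{\delta\varepsilon},$$

$$\langle F_2,\theta\rangle^2\le\frac{\delta a}{\varepsilon},\qquad\langle F_2,F_1\rangle^2\le\frac{\delta^2\|F_1\|^2}{\varepsilon}.$$

The first follows from Anderson's inequality and the bound $\Pr[\|Mg\|\le\varepsilon\|M\|_F]\le\sqrt e\,\varepsilon$. The second holds because $t$ is Gaussian with mean $a$. The other three follow from Markov's inequality, using $\operatorname{tr}(\Pi M)\le2n/\delta$ and the independence of $F_1$ and $F_2$.

Suppose also that $\varrho(F)>\varepsilon$. Then $t\ge\varepsilon^2$ and $a\le t^2/\varepsilon^3$. It follows that

$$\langle F_1,\theta\rangle\ge(1-\varepsilon)t,\qquad\|F_1\|\le\|F\|+\delta/\sqrt\varepsilon\le(1+\varepsilon)\|F\|.$$

We have $F_1=U\beta$ for $\beta_i=\omega_i\langle\phi_i,\theta+\Pi g/\sqrt{2n}\rangle$, and

$$\sum_i\beta_i^2/\omega_i\le2a+2/(\delta\varepsilon)\le4\varepsilon^{-11}t^2.$$

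Normalizing divides $\beta$ by at least $(1-\varepsilon)t$, so the result lies in $\mathcal F(50\varepsilon^{-22}n)$. Hence $\varrho^*\ge\varrho(F_1)\ge(1-2\varepsilon)\varrho(F)$. The conditional NCC error is then at least $\bar\Phi(\varrho^*)-C\varepsilon$.

The same bound holds if $\varrho(F)\le\varepsilon$, since the conditional error is then at least $1/2-\varepsilon$. Average over $g$ and take the infimum over $\omega$. ∎

## Appendix B: Proofs of Lemmas 4.2 and 4.3

We use the following consequence of [14, Theorem 3.1], applied to the matrices $m^{-1/2}I_m\otimes Y^\top$ and combined with Dudley's bound. Let $\mathcal Y$ be a set of matrices with $d$ rows and Frobenius norm at most 2. Suppose that its operator-norm covering numbers satisfy $\int_0^2\sqrt{\log\mathcal N(\mathcal Y,r)}\,dr\le c\sqrt m$. If $m$ is large and $G$ is a standard Gaussian $m\times d$ matrix, then with probability at least $1-2e^{-cm}$,

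$$\sup_{Y\in\mathcal Y}\big|\|GY\|_F^2/m-\|Y\|_F^2\big|\le1/8.\tag{5}$$

**Proof of Lemma 4.2.** Arrange the noise vectors as the rows of $X=GU$ and $X'=G'U$. Define the observable quantity

$$\hat q(\omega)=\|X\operatorname{diag}(\omega)X'^\top\|_F^2/m^2=\|GM_\omega G'^\top\|_F^2/m^2.$$

We claim that, with probability $1-o(1)$,

$$|\hat q(\omega)-\omega^\top R\omega|\le\tfrac14(\omega^\top R\omega+\eta\|\omega\|_1^2)\qquad\text{for all }\omega\ge0.\tag{6}$$

Put $\tau=\eta^{-1/2}\ge1$. By homogeneity, it suffices to bound the left side by $1/4$ on

$$\mathcal W=\{\omega\ge0:\|M_\omega\|_F\le1,\ \|\omega\|_1\le\tau\}.$$

The set $\mathcal E=\{U\beta:\|U\beta\|\le1,\ \|\beta\|_1\le\sqrt\tau\}$ has Gaussian width at most $C\sqrt{\tau\ell}\le\sqrt m$. By Chevet's inequality and Gaussian concentration, $\sup_{f\in\mathcal E}\|Gf\|\le3\sqrt m$ with probability $1-o(1)$. This set contains each $\phi_i/\sqrt2$. It also contains the image of the unit ball under $M_\omega^{1/2}$, for each $\omega\in\mathcal W$.

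On this event, the vectors $\psi_i=(\phi_i,G\phi_i/\sqrt m)$ and the matrices $\overline M_\omega=\sum_i\omega_i\psi_i\psi_i^\top$ satisfy

$$\|\psi_i\|^2\le20,\qquad\|\overline M_\omega\|\le10\quad(\omega\in\mathcal W).$$

Average $s$ independent matrices, each equal to $\tau\psi_i\psi_i^\top$ with probability $\omega_i/\tau$ and to zero otherwise. By the matrix Bernstein inequality, some realization is within $C(\sqrt{\tau\ell/s}+\tau\ell/s)$ of $\overline M_\omega$. There are at most $(d+1)^s$ realizations.

Thus $\{\overline M_\omega:\omega\in\mathcal W\}$ has log covering number at most $C\tau\ell^2/r^2$ for $r\le10$. For $r\le1/d$, use instead the volume bound $d\log(1+C\tau/r)$. The entropy integral is then at most $C\sqrt\tau\,\ell^2=CC_1^{-1/4}\sqrt m$.

Both $M_\omega$ and $M_\omega G^\top/\sqrt m$ are blocks of $\overline M_\omega$, so their families obey the same bound. Apply (5) first to the deterministic family $\{M_\omega\}$ with $G$. Then apply it to the second family with $G'$, conditionally on $G$. This proves (6).

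Call a positive semidefinite matrix $\Sigma'$ *compatible* if:

- its diagonal lies in $[1/2,2]$;
- its entries are within $C\sqrt{\ell/m}$ of those of $X^\top X/m$;
- (6) holds with $\Sigma'\circ\Sigma'$ in place of $R$.

By (6) and Bernstein's inequality, $\Sigma$ is compatible with probability $1-o(1)$. Select $\widetilde\Sigma$ measurably from the compact set of compatible matrices, taking $I$ if it is empty. Put $\widetilde R=\widetilde\Sigma\circ\widetilde\Sigma$. Comparing the two versions of (6) gives (1). Factoring $\Sigma_{ij}^2-\widetilde\Sigma_{ij}^2$ gives (2). ∎

**Proof of Lemma 4.3.** Let $a$ maximize $2\sum_ia_i-a^\top\widetilde Ra$ over $[0,1/D]^d$, and put $A=\{i:a_i=1/D\}$. Optimality gives $(\widetilde Ra)_i\le1$ when $a_i>0$, and $(\widetilde Ra)_i\ge1$ when $i\notin A$.

Since $\widetilde R$ is entrywise nonnegative, the row sums of $\widetilde R_A$ are at most $D$. The matrix $R_A$ has a nonnegative top eigenvector, so (1) gives $\|R_A\|\le2D+\eta d\le3D$.

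Also, $a^\top\widetilde Ra\le\sum_ia_i\le d/D$. For $\omega\ge0$ supported outside $A$, Cauchy–Schwarz and (1) give

$$\|\omega\|_1^2\le(\omega^\top\widetilde Ra)^2\le\frac dD\big(2\,\omega^\top R\omega+\eta\|\omega\|_1^2\big).$$

Since $\eta d/D\le1/2$, this proves (3). ∎

## Appendix C: Proof of Lemma 4.4

Let $g$ be an independent standard Gaussian vector. For $t>0$ put

$$a=e^{-t},\quad\sigma=\sqrt{1-a^2},\quad x=az+\sigma g,\quad v=\sigma z-ag.$$

Let $p$ be the density of $x$ relative to $\gamma$, and set $u=\nabla\log p(x)$ and $J=\nabla^2\log p(x)$.

**Choosing $t$.** Replacing $z$ by $z-b$ does not change the law of $J$. So, for this step, we may assume $b=0$. Along the Ornstein–Uhlenbeck flow, the relative entropy $\mathrm{Ent}(t)$ and the Fisher information $\mathcal I(t)=\mathbb E\|u\|^2$ satisfy the Bakry–Émery identities [19]

$$\mathrm{Ent}'=-\mathcal I,\qquad\mathcal I'=-2\mathcal I-2\,\mathbb E\|J\|_F^2.$$

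Hence $\mathcal I(1)\le L$, and some $t\in[1,2]$ has $\mathbb E\|J\|_F^2\le L/2$. Fix this $t$ and return to the original $z$.

**Proof of (i).** We have

$$p(x)=\mathbb E_z\,\sigma^{-d}\exp\big(\|x\|^2/2-\|x-az\|^2/(2\sigma^2)\big).$$

Differentiating once and twice gives

$$u=\frac a\sigma\,\mathbb E[v\mid x],\qquad uu^\top+J=\frac{a^2}{\sigma^2}\,\mathbb E[H_2(v)\mid x].\tag{7}$$

Thus $\mathbb Eu=a\,\mathbb Ez$ and $\mathbb E[uu^\top+J]=a^2\,\mathbb EH_2(z)$. Cauchy–Schwarz now gives (i).

**Proof of (ii).** Since $z$ is bounded, $J$ is bounded, $u$ grows at most linearly, and $x$ has Gaussian tails. We may therefore integrate by parts. For a field $F$ of symmetric $k$-tensors with such growth,

$$\mathbb E\langle H_k(x),F\rangle=\mathbb E\langle H_{k-1}(x),F(u)+\operatorname{div}F\rangle.$$

Put $m_k=\mathbb E\langle S,H_k(x)\otimes u^{\otimes(4-k)}\rangle$. Applying this identity four times gives

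$$m_4=m_3,\qquad m_3=m_2+\mathbb ES(J,H_2(x)),$$

$$m_2=m_1+2\,\mathbb ES(J,xu^\top),\qquad m_1=m_0+3\,\mathbb ES(J,uu^\top).$$

Here $m_4=a^4\,\mathbb E\langle S,H_4(z)\rangle$ and $m_0=\mathbb ES(u,u,u,u)$. Define

$$Y=H_2(x)+2(a/\sigma)\,xv^\top+3(a/\sigma)^2H_2(v).$$

By (7), $H_2(x)+2xu^\top+3uu^\top=\mathbb E[Y\mid x]-3J$. Therefore

$$m_0=m_4-\mathbb ES(J,Y)+3\,\mathbb ES(J,J).$$

The matrix $Y$ is a linear combination, with bounded coefficients, of $H_2(z)$, $zg^\top$, $gz^\top$ and $H_2(g)$. Moreover,

$$\mathbb E\|S(zg^\top)\|_F^2=\mathbb E\|S(z)\|_F^2,\qquad\mathbb E\|S(H_2(g))\|_F^2=2\|S\|_F^2.$$

So $\mathbb E\|S(Y)\|_F^2\le C\Delta^2$. Cauchy–Schwarz and $\mathbb E\|J\|_F^2\le L/2$ give (ii). ∎

## Appendix D: Proof of Proposition 4.5

Here $\lesssim$ hides constants that depend only on $\varepsilon$. Put

$$D_1=\frac{2C_1\ell^8Bd}{N^2},\qquad D_2=2\eta d,\qquad K=1+\frac{\eta^2Bd^2}N,\qquad\Gamma=\frac{N^{3/2}}B.$$

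By (4) and $m\ge N$,

$$D_2\le D_1\le N/B,\qquad Kd\le2\Gamma^2,\qquad\ell d\le\Gamma^2.\tag{8}$$

Let $A_1,A_2$ be the sets given by Lemma 4.3 for $D_1,D_2$. Put $M_2=\sum_{i\in A_2}\phi_i\phi_i^\top$. Then $\|M_2\|_F^2\le3dD_2$.

**Step 1: The quartic form.** Let $Q=(I+\widetilde R_{A_1}/K)^{-1}$. Define a linear map on matrices by $VJ=(\phi_i^\top J\phi_i)_{i\in A_1}$, so that $VV^*=R_{A_1}$. Let $S$ be the symmetrization of

$$\sum_{i,j\in A_1}Q_{ij}\,\phi_i\otimes\phi_i\otimes\phi_j\otimes\phi_j.$$

Then $S(u,u,u,u)=s^\top Qs$, where $s_i=\langle\phi_i,u\rangle^2$ for $i\in A_1$. The learner can evaluate $S(z_1,z_2,z_3,z_4)$ from $Uz_1,\dots,Uz_4$.

Symmetrization does not increase the Frobenius norm, and $0\preceq Q\preceq I$. Hence

$$\|S\|_F\le\|Q^{1/2}R_{A_1}Q^{1/2}\|_F\le\|Q^{1/2}\widetilde R_{A_1}Q^{1/2}\|_F+\|R_{A_1}-\widetilde R_{A_1}\|_F.$$

The first term on the right has square at most $K\operatorname{tr}\widetilde R\le4Kd$, because $(\lambda/(1+\lambda/K))^2\le K\lambda$. By (2) and Lemma 4.3, the second has square at most $C(\ell/m)dD_1\le C\ell d$. Thus $\|S\|_F\le C\Gamma$.

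For symmetric $J$, write $\widehat J=(UJU)_{A_1}$. Then

$$S(J,J)=\tfrac13(VJ)^\top Q(VJ)+\tfrac23\langle Q,\widehat J\circ\widehat J\rangle.$$

Split $J$ into its positive and negative parts. The Schur product theorem gives $\widehat J\circ\widehat J\preceq\widehat{|J|}\circ\widehat{|J|}$, where $|J|$ is the matrix absolute value. The last inner product is therefore at most $\|V|J|\|^2$. We conclude that

$$S(J,J)\le3D_1\|J\|_F^2.\tag{9}$$

**Step 2: The test.** Write $h=Uz$. For independent standard Gaussians $g=(g_1,g_2,g_3)$, define $p(z;g)\in\mathbb R^4$ by

$$\begin{aligned}
p_1&=\Gamma^{-1}S(z+g_1+g_2+g_3,\ z+g_1-g_2-g_3,\ z-g_1+g_2-g_3,\ z-g_1-g_2+g_3),\\
p_2&=\Gamma^{-1}S(z+g_1,\ z-g_1,\ g_2,\ g_3),\\
p_3&=\Gamma^{-1}S(z,g_1,g_2,g_3),\\
p_4&=(dD_2)^{-1/2}(z+g_1)^\top M_2(z-g_1).
\end{aligned}$$

This vector is computable from $h$ and three noise vectors.

For fixed $z$, the quantity $\|p\|^2$ is a polynomial of degree at most 8 in $g$. Gaussian hypercontractivity and the Paley–Zygmund inequality give an absolute $c_0>0$ with

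$$\Pr_g\big[\|p\|^2\ge\tfrac14\mathbb E_g\|p\|^2\big]\ge c_0.$$

Draw $N'=\lceil12N/c_0\rceil$ independent triples. Say that $h$ **passes** if $\|h\|_\infty\le3\sqrt\ell$ and at most $c_0N'/2$ triples have $\|p\|\ge C_2$.

If $z$ is standard Gaussian, the arguments within each $p_j$ are independent centered Gaussians with covariance at most $4I$. Hence $\mathbb E\|p\|^2\le C$. Markov's inequality and a Gaussian tail bound prove (a), for a large enough $C_2$ depending only on $\varepsilon$.

**Step 3: Regular vectors.** Call $z$ *regular* if $\|Uz\|_\infty\le3\sqrt\ell$ and $\mathbb E_g\|p(z;g)\|^2\le4C_2^2$. By the Chernoff bound, an irregular vector passes with probability at most $e^{-c_0N'/8}\le4^{-N}$.

The noise parts of any two arguments of $p_1$ have cross-covariance $-I$. So Isserlis' formula gives $\Gamma\,\mathbb E_gp_1=\langle S,H_4(z)\rangle$. Likewise,

$$\Gamma^2\mathbb E_gp_2^2\ge\|S(H_2(z))\|_F^2,\qquad\Gamma^2\mathbb E_gp_3^2=\|S(z)\|_F^2,\qquad\sqrt{dD_2}\,\mathbb E_gp_4=\langle M_2,H_2(z)\rangle.$$

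Every regular $z$ therefore satisfies

$$|\langle S,H_4(z)\rangle|+\|S(H_2(z))\|_F+\|S(z)\|_F\lesssim\Gamma,\qquad|\langle M_2,H_2(z)\rangle|\lesssim\sqrt{dD_2}.\tag{10}$$

**Step 4: Regular vectors rarely correlate with $\beta$.** Fix $\beta\in\mathcal F(B)$, with its associated $\omega$, and let $z\sim\mathcal N(b,I)$. To prove (b), it suffices to show that

$$\{z\text{ is regular and }\beta^\top Uz\ge C_*\sqrt N\}$$

has probability at most $4^{-N}$.

Suppose not, and condition $z$ on this event. The conditional law is bounded and has relative entropy at most $N\log4$. Lemma 4.4, together with (8)–(10), gives $u$ with $\mathbb Eu=a\,\mathbb Ez$ and

$$\mathbb E\,S(u,u,u,u)\lesssim N^2/B,\qquad\mathbb E\,u^\top M_2u\lesssim\sqrt{NdD_2}.\tag{11}$$

Put $w=\sqrt{N/(dD_2)}$ and partition the channels into

$$I_1=[d]\setminus A_1,\qquad I_2=\{i\in A_1\cap A_2:\omega_i\le w\},\qquad I_3=A_1\setminus I_2.$$

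Let $\omega^{(j)}$ be the restriction of $\omega$ to $I_j$. Since $R$ is entrywise nonnegative, every restriction of $\omega$ has $R$-quadratic form at most $B$. Since $R_{ii}\ge1/4$, we also have $\|\omega\|^2\le4B$.

*The set $I_1$.* By (3), $\|\omega^{(1)}\|_1\le2\sqrt{Bd/D_1}\le N/\ell$. Cauchy–Schwarz and regularity give

$$\Big|\sum_{i\in I_1}\beta_i\langle\phi_i,z\rangle\Big|\le\|\omega^{(1)}\|_1^{1/2}\|Uz\|_\infty\le3\sqrt N.$$

*The set $I_2$.* By (11),

$$\mathbb E\sum_{i\in I_2}\omega_i\langle\phi_i,u\rangle^2\le w\,\mathbb Eu^\top M_2u\lesssim N.$$

*The set $I_3$.* Each of its channels lies outside $A_2$ or has weight above $w$. By (3),

$$\|\omega^{(3)}\|_1\le\sqrt{2B/\eta}+4B/w,\qquad\text{so}\qquad\eta\|\omega^{(3)}\|_1^2\le64BK.$$

Now (1) gives

$$\omega^{(3)\top}Q^{-1}\omega^{(3)}\le4B+(2B+64BK)/K\le70B.$$

By Cauchy–Schwarz and (11),

$$\mathbb E\sum_{i\in I_3}\omega_i\langle\phi_i,u\rangle^2\le\sqrt{70B\,\mathbb ES(u,u,u,u)}\lesssim N.$$

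Since $\sum_i\beta_i^2/\omega_i\le1$, the bounds for $I_2$ and $I_3$ imply

$$a\sum_{i\in I_2\cup I_3}\beta_i\langle\phi_i,\mathbb Ez\rangle=\mathbb E\sum_{i\in I_2\cup I_3}\beta_i\langle\phi_i,u\rangle\lesssim\sqrt N.$$

Adding the bound for $I_1$ gives $\mathbb E\,\beta^\top Uz\lesssim\sqrt N$, with a constant independent of $C_*$. For large enough $C_*$, this contradicts the conditioning. ∎

## Appendix E: Proof of Theorem 3.1

It suffices to obtain excess error $C\varepsilon$ for $\varepsilon\le1/10$. If $d$ is bounded in terms of $\varepsilon$, empirical risk minimization over halfspaces suffices, because the Bayes rule is a halfspace. So assume that $d$ is large.

Set $B=50\varepsilon^{-22}n\,(2C_*/\varepsilon^2)^4$. A normalized difference of two shots from one class is a noise vector. After splitting and discarding data, and renaming $N$ and $m$, we therefore have $N$ shots per class and a separate supply of $Cm$ noise vectors. For large $C_\varepsilon$, these sizes satisfy (4) and $d^{1/3}\le N\le m\le d^2$.

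Use the noise vectors to rescale the channels and build the test. The rescaling and Lemma 4.2 succeed with probability $1-o(1)$, and we condition on this.

**The learner.** Place the query at a uniformly random position $i_0\in[N]$. Fill the other positions with shots whose classes are chosen by fair coins. The pairs $(x_t,y_t)_{t\le N}$ are then independent examples of the task.

For each nonzero $e\in\{-1,0,1\}^N$ with $\sum_te_t=0$, test the vector $h_e=\sum_te_tx_t/\|e\|$. Let $\mathcal A$ consist of $0$ and all $e$ that pass. Without using the labels $y_t$, form

$$\mathcal L=\{f\in\mathbb R^N:\ \|f\|^2\le N/\varepsilon,\ \ \langle e,f\rangle\le\varepsilon^2N\text{ for all }e\in\mathcal A\}.$$

Set $\sigma_{i_0}=-1$ and draw the other signs $\sigma_t$ uniformly. Let $\lambda(r)=\min\{1,(1-r/\varepsilon)_+\}$. Choose $\hat f\in\mathcal L$ to minimize $\sum_{t:\sigma_t=1}\lambda(y_tf_t)$, breaking ties without reference to $i_0$. Predict $\operatorname{sign}\hat f_{i_0}$.

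**The oracle's score lies in $\mathcal L$.** Take $\beta^*$ from Lemma 4.1 and put $f_t^*=\beta^{*\top}(x_t-\nu)$. By Markov's inequality, $\|f^*\|^2\le N/\varepsilon$ with probability at least $1-\varepsilon$.

Given the labels, each $h_e$ is Gaussian with covariance $\Sigma$. Apply Proposition 4.5(b) to $(2C_*/\varepsilon^2)\beta^*\in\mathcal F(B)$ and take a union bound. With probability at least $1-2(3/4)^N$, every nonzero $e\in\mathcal A$ satisfies

$$\langle e,f^*\rangle=\|e\|\,\beta^{*\top}h_e\le\varepsilon^2N.$$

**The class $\mathcal L$ is small.** Let $e=(\xi-\xi')/2$ for independent uniform sign vectors $\xi,\xi'$. With probability at least $1/(4N)$, the entries of $e$ sum to zero within each class. For each such nonzero $e$, we have $h_e\sim\mathcal N(0,\Sigma)$. Proposition 4.5(a) and Markov's inequality show that, with probability at least $1-2\varepsilon$ over the data,

$$\Pr_e[e\in\mathcal A]\ge1/(8N).$$

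The function $\Psi(e)=\sup_{f\in\mathcal L}\langle e,f\rangle$ is convex and $\sqrt{N/\varepsilon}$-Lipschitz. It is at most $\varepsilon^2N$ on $\mathcal A$. Talagrand's concentration inequality for convex Lipschitz functions of bounded independent variables gives

$$\mathbb E_e\Psi(e)\le\varepsilon^2N+C\sqrt{N\log N/\varepsilon}\le2\varepsilon^2N.$$

Since $\mathbb E[e\mid\xi]=\xi/2$, Jensen's inequality gives $\mathbb E\Psi(\xi)\le4\varepsilon^2N$. By the contraction principle,

$$\mathbb E_\xi\sup_{f\in\mathcal L}\sum_t\xi_t\lambda(y_tf_t)\le4\varepsilon N.\tag{12}$$

**The error.** Averaging over $i_0$ bounds the learner's error by

$$\frac2N\,\mathbb E\sum_{t:\sigma_t=-1}\lambda(y_t\hat f_t),$$

where now $\sigma$ is uniform and independent of the data. When $f^*\in\mathcal L$, the choice of $\hat f$ gives

$$\sum_{\sigma_t=-1}\lambda(y_t\hat f_t)\le\sum_{\sigma_t=1}\lambda(y_tf_t^*)+\sup_{f\in\mathcal L}\sum_t(-\sigma_t)\lambda(y_tf_t).$$

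The events above do not involve $\sigma$, and they fail with total probability at most $C\varepsilon$. By (12), the error is at most $\mathbb E\lambda(y_1f_1^*)+C\varepsilon$.

Finally, $y_1f_1^*$ is Gaussian with second moment 1. It therefore lies in $[0,\varepsilon]$ with probability at most $C\varepsilon$. Lemma 4.1 completes the proof. ∎

## Appendix F: Proof of Theorem 3.2

Suppose that the oracle keeps $k$ independent unit-variance channels with means $\pm\vartheta$. Its signed NCC score has mean $k\vartheta^2$ and variance at most $2k\vartheta^2+k/n$. By Chebyshev's inequality,

$$\mathrm{opt}_n\le\frac2{k\vartheta^2}+\frac1{nk\vartheta^4}.\tag{13}$$

Set $\vartheta^2=1/(2N)$, $k_0=16(N+N^2/n)/\varepsilon$ and $\alpha=k_0/d$. For small $c_\varepsilon$ we have $\alpha\le1/2$. Draw each $\mu_i$ independently, equal to $\pm\vartheta$ with probability $\alpha/2$ each and to zero otherwise. With probability at least $1-\varepsilon/4$, at least $k_0/2$ entries are nonzero. In that case (13) gives $\mathrm{opt}_n\le\varepsilon$.

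The shots are summarized by the sufficient statistic $Z=\sum_ty_tx_t/\sqrt{2N}$. Given the query label $y$, the pairs $(Z_i,x_i)$ are independent with law

$$P_y=(1-\alpha)\gamma+\alpha\pi_y,\qquad\pi_y=\tfrac12\sum_\pm\mathcal N\big(\pm(1,y\vartheta),I_2\big).$$

Since $\int\pi_y\pi_{y'}/\gamma=\cosh(1+yy'\vartheta^2)$,

$$\chi^2(P_+\|P_-)\le4\alpha^2\big[\cosh(1+\vartheta^2)-\cosh(1-\vartheta^2)\big]\le C\alpha^2/N.$$

The relative entropy between the two product laws is thus at most

$$Cd\alpha^2/N\le C\varepsilon^{-2}\Big(\frac Nd+\frac{N^3}{n^2d}\Big).$$

This is at most $\varepsilon^2$ for small $c_\varepsilon$. By Pinsker's inequality, the average error is at least $1/2-\varepsilon/2$. Restricting to the tasks with $\mathrm{opt}_n\le\varepsilon$ lowers this bound by at most $\varepsilon/4$. ∎

## Appendix G: Proof of Theorem 5.1

Extra shots can be ignored, so take $N=\lfloor c_\varepsilon n^{3/5}d^{2/5}/\ell\rfloor$. Put

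$$\vartheta^2=\frac1{N\ell},\qquad k=\big\lceil4(N\ell+N^2\ell^2/n)/\varepsilon\big\rceil.$$

For small $c_\varepsilon$ we have $k\le d$. Split the channels into $k$ clusters of size $b=\lfloor d/k\rfloor$ or $b+1$. Our choices give

$$N\vartheta^2=o(1),\qquad N\vartheta^4k/b^2\le4k^3/(N\ell^2d^2)=o(1).\tag{14}$$

Let $\nu=0$ and $\Sigma=I+\sum_j\mathbf 1_j\mathbf 1_j^\top$, where $\mathbf 1_j$ is the indicator of cluster $j$. Independently in each cluster, give one uniformly chosen channel the mean $\pm\vartheta$, with a random sign. All other means are zero. The chosen channels are independent with variance 2, so (13) gives $\mathrm{opt}_n\le\varepsilon$.

**The first stage cannot locate the useful channels.** Let $Z=\sum_ty_tx_t$ be the signed sum of its shots. Within a cluster, the posterior probability of channel $i$ is proportional to $\cosh(\vartheta(\Sigma^{-1}Z)_i)$. Given $\mu$, the argument is Gaussian, with absolute mean and variance both at most $2/\ell$. With probability $1-o(1)$, all these arguments lie in $[-4,4]$. Every posterior probability is then at most $C/b$.

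Condition on such a first stage. Let $W_j=\mathbf 1_j^\top\hat\omega$, with the clusters ordered so that $W_1\ge W_2\ge\cdots$. Put $r=32N$ and $W^2=\sum_{j>r}W_j^2$. Let $X$ hold the fresh support set in its rows. Every available direction has the form $\beta=\hat\omega\circ X^\top\alpha$.

**Every direction has large noise.** We have

$$\mathbf 1_j^\top\beta=s_j\sum_t\alpha_t(g_{jt}+y_t\delta_j),$$

where $s_j\ge W_j$, $|\delta_j|\le\vartheta$, and the $g_{jt}$ are independent standard Gaussians.

Consider a block of $r$ consecutive clusters. Its Gaussian $r\times2N$ matrix has least singular value at least $\sqrt r/2$, with probability at least $1-e^{-r/32}$. The shift has operator norm at most $\vartheta\sqrt{2Nr}\le\sqrt r/4$. A union bound over the complete blocks shows that, with probability $1-o(1)$, for all $\alpha$,

$$\|U\beta\|^2\ge\sum_j(\mathbf 1_j^\top\beta)^2\ge\frac{\|\alpha\|^2}{16}\sum_{1\le q\le k/r}rW_{qr}^2\ge\frac{\|\alpha\|^2W^2}{16}.\tag{15}$$

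**Every direction has little signal.** The first $r$ clusters contribute at most $\vartheta\sqrt r\,\|\beta\|=o(1)\|U\beta\|$ to $|\beta^\top\mu|$.

Let $v$ be $\hat\omega\circ\mu$ restricted to the other clusters. Their contribution is $\alpha^\top Xv$. We have $v^\top\Sigma v\le2\vartheta^2W^2$ and $\mu^\top v\ge0$. The posterior bound gives $\mathbb E\,\mu^\top v\le C\vartheta^2\sqrt k\,W/b$. By (14),

$$\mathbb E\|Xv\|\le C\sqrt N\big(\vartheta^2\sqrt k/b+\vartheta\big)W=o(1)\,W.$$

Together with (15), this shows that $|\beta^\top\mu|/\|U\beta\|$ tends to zero in probability, uniformly over the available nonzero directions. An affine rule with direction $\beta$ has error at least $\bar\Phi(|\beta^\top\mu|/\|U\beta\|)$, and a constant rule has error $1/2$. The average error over the prior is therefore $1/2-o(1)$. ∎

## References

[1] J. Zhang, X. Luo, L. Gao, D. Zou, H. T. Shen, and J. Song, "From channel bias to feature redundancy: Uncovering the 'less is more' principle in few-shot learning," arXiv:2310.03843.

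[2] X. Luo, J. Xu, and Z. Xu, "Channel importance matters in few-shot image classification," *ICML*, 2022.

[3] Y. I. Ingster, C. Pouet, and A. B. Tsybakov, "Sparse classification boundaries," arXiv:0903.4807.

[4] D. Donoho and J. Jin, "Higher criticism thresholding: Optimal feature selection when useful features are rare and weak," *PNAS*, 2008.

[5] Y. Fan, J. Jin, and Z. Yao, "Optimal classification in sparse Gaussian graphic model," *Ann. Statist.*, 2013.

[6] B. Sorscher, S. Ganguli, and H. Sompolinsky, "Neural representational geometry underlies few-shot concept learning," *PNAS*, 2022.

[7] A. Luthra, Y. Salunkhe, and T. Galanti, "Directional neural collapse explains few-shot transfer in self-supervised learning," arXiv:2603.03530.

[8] P. J. Bickel and E. Levina, "Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations," *Bernoulli*, 2004.

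[9] T. Cai and W. Liu, "A direct estimation approach to sparse linear discriminant analysis," *JASA*, 2011.

[10] S. M. Kakade, K. Sridharan, and A. Tewari, "On the complexity of linear prediction: Risk bounds, margin bounds, and regularization," *NeurIPS*, 2008.

[11] S. Vadhan, "On learning vs. refutation," *COLT*, 2017.

[12] P. K. Kothari and R. Livni, "Improper learning by refuting," *ITCS*, 2018.

[13] R. El-Yaniv and D. Pechyony, "Transductive Rademacher complexity and its applications," *JAIR*, 2009.

[14] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, 2014.

[15] A. Fengler and P. Jung, "On the restricted isometry property of centered self Khatri–Rao products," arXiv:1905.09245.

[16] S. Chatterjee and A. Dembo, "Nonlinear large deviations," *Adv. Math.*, 2016.

[17] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.*, 2018.

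[18] N. Barashkov and M. Gubinelli, "A variational method for $\Phi^4_3$," *Duke Math. J.*, 2020.

[19] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
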